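# Explicit model predictive control: The limits of the connected-graph approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explicit MPC; Multi-parametric programming; Degeneracy; Output-sensitive complexity

**Abstract.** Computing an explicit model predictive controller amounts to solving a multi-parametric quadratic programming (mp-QP) problem. Connected-graph algorithms pass from each optimal active set to a few neighbors, and for problems in general position their effort is linear in the size of the solution. In this paper, we show that under the strong exponential time hypothesis (SETH) no algorithm has this property for all strictly convex problems. The $N$ optimal active sets of a problem of bit size $L$ cannot be listed in time $N^{\alpha-\varepsilon}L^{O(1)}$, where $\alpha=\log_2(1+\sqrt2)\approx1.27$, even if the parameter is unrestricted and enters only the cost. A superlinear bound persists when the output also distinguishes weakly from strongly active constraints. On the positive side, if the feasible parameter set is a full-dimensional polytope, the full-dimensional critical regions form a graph which can be searched in time $m^{\lfloor q/2\rfloor}L^{O(1)}$ per region, for $m$ constraints, $q$ parameters and arbitrary degeneracy. Under SETH, the coefficient $1/2$ in this exponent is optimal.

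## 1. Introduction

Model predictive control (MPC) selects each input of a constrained system by solving an optimization problem. For linear dynamics, linear constraints and a strictly convex quadratic cost, the optimizer is a piecewise affine function of the state, which multi-parametric quadratic programming (mp-QP) can compute in advance (Bemporad, Morari, Dua, & Pistikopoulos, 2002). A parametric solution may have exponentially many pieces even for one parameter (Gärtner, Jaggi, & Maria, 2012). The best one can ask of a solver is therefore a small effort *per piece*.

Geometrical solvers step across the facets of known regions (Tøndel, Johansen, & Bemporad, 2003), whereas combinatorial solvers enumerate and prune candidate active sets (Gupta, Bhartiya, & Nataraj, 2011). Oberdieck, Diangelakis, and Pistikopoulos (2017) combined the two by treating the optimal active sets as the nodes of a connected graph, as Gal and Nedoma (1972) had done with bases in the linear case. If the neighbors of a node can be found in polynomial time, a graph search spends polynomial time per node. Degeneracy complicates the choice of neighbors, and several remedies have been proposed. This raises the question of whether any choice of neighbors retains the guarantee for all strictly convex problems.

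In this paper we answer the question negatively, under standard complexity assumptions, for three natural choices of nodes. Let $N$ be the number of nodes and $L$ the bit size of the problem.

| Nodes | Running time excluded | Assumption |
|---|---|---|
| Optimal active sets of all dimensions | $N^{1.27}L^{O(1)}$ | SETH |
| Optimal partitions | $N^{1.06}L^{O(1)}$ | SETH |
| Full-dimensional critical regions | $(NL)^{O(1)}$ | P $\ne$ NP |

The first two rows are the main results. They apply to every deterministic algorithm, whether or not it searches a graph. The hard problems are degenerate and have a growing number of parameters. We then give a graph which is strongly connected under arbitrary degeneracy. For bounded problems with a fixed number of parameters it yields polynomial time per region, with an exponent whose leading term is optimal under SETH.

### 1.1. Nomenclature

The rows of $A$ indexed by a set $I$ form $A_I$, and $\mathrm{Id}$ is the identity matrix. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Absolute values and the positive and negative parts $z_+,z_-$ are taken entrywise. The support of a vector is the set of indices of its nonzero entries. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise. Interior and relative interior are denoted by int and relint.

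## 2. Theoretical background

### 2.1. MPC and mp-QP problems

Eliminating the predicted states from a linear MPC problem gives

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+(H\theta+c)^Tx\quad\text{s.t.}\quad Ax\le b+F\theta, \tag{1}$$

with parameter $\theta\in\mathbb R^q$ and $m$ rows of constraints. Throughout, $Q$ is symmetric positive definite, the data are rational with total bit size $L$, and the polyhedron $\Theta_f$ of feasible parameters is full-dimensional. Restrictions on $\theta$ are included as rows with $A_i=0$. The optimizer $x(\theta)$ is continuous and piecewise affine on $\Theta_f$ (Bemporad et al., 2002).

**Remark 1.** Conversely, (1) is a one-step MPC problem with state $\theta$, input $x$ and direct feedthrough. The output $x+Q^{-1}H\theta$ tracks $-Q^{-1}c$ with weight $Q$, and the output $Ax-F\theta$ is bounded by $b$. Lower bounds for (1) thus apply to explicit MPC when the plant is part of the input.

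### 2.2. The solution and its size

A *multiplier* at $\theta$ is a vector $\lambda\ge0$ which vanishes on the rows that are not tight at $x(\theta)$ and satisfies $Qx(\theta)+H\theta+c+A^T\lambda=0$.

**Definition 2** (*Nodes*). Let $I(\theta)$ be the set of all rows tight at $x(\theta)$, and let $J(\theta)$ be the union of the supports of all multipliers at $\theta$.

- An *optimal active set* is a value of $I(\cdot)$. Its cell is $C_I=\{\theta\in\Theta_f: I(\theta)=I\}$.
- If $C_I$ is full-dimensional, its closure $CR_I$ is a *critical region*, represented by $I$.
- An *optimal partition* is a value of $(I(\cdot),J(\cdot))$; see Berkelaar, Roos, and Terlaky (1997).

The numbers of critical regions, optimal active sets and optimal partitions are $N_{\rm reg}\le N_{\rm act}\le N_{\rm par}$. Each $C_I$ is convex, because the optimality conditions are linear once $I$ is fixed. Hence the critical regions cover $\Theta_f$ and have disjoint interiors.

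**Definition 3** (*Neighbor rule*). A neighbor rule for one of these kinds of nodes is a polynomial-time algorithm which maps a problem and a node to a list of nodes, such that the resulting directed graph is strongly connected for every problem (1).

Whether a set is an optimal active set can be checked by linear programming. A rule which also proposes non-optimal candidate sets is therefore no more powerful.

### 2.3. Existing approaches to degeneracy

Adjacent regions need not share a whole facet (Spjøtvold, Kerrigan, Jones, Tøndel, & Johansen, 2006). Patrinos and Sarimveis (2010) and Ahmadi-Moshkenani, Johansen, and Olaru (2018) give exploration methods which remain complete in degenerate cases. Arnström and Axehill (2024) observe that the original connected-graph argument does not cover weakly active constraints, and prove connectedness for the linearly independent active sets with nonempty regions. Columbano, Fukuda, and Jones (2008) obtain time linear in the output for problems in general position, and linear in the output of a lexicographically perturbed problem otherwise.

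The last two guarantees count bases, and one critical region can carry exponentially many bases. They do not bound the time by the quantities in Definition 2.

Known hardness results concern other outputs: vertices of polyhedra (Khachiyan, Boros, Borys, Elbassioni, & Gurvich, 2008), facets of projections (Tiwary, 2008), and Lipschitz constants of mp-QP solutions (Li, Liu, & You, 2026). The closest to our setting is the coNP-completeness of deciding whether a polytope given by inequalities lies in one given by vertices (Freund & Orlin, 1985). Theorem 6(a) is essentially a translation of that result. Its difficulty resides in the vertices of the parameter set, all of which are counted by $N_{\rm act}$, so it gives no superlinear bound in $N_{\rm act}$. Conditional separations between polynomial exponents were obtained for purpose-built enumeration problems by Capelli and Strozecki (2019).

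### 2.4. Complexity assumptions and tools

Algorithms are deterministic and time is measured in bit operations. Of SETH (Impagliazzo & Paturi, 2001) we use only the following consequence: for no $\varepsilon>0$ can the satisfiability of Boolean circuits $\Psi$ with $\nu$ inputs and size $|\Psi|\ge\nu$ be decided in time $2^{(1-\varepsilon)\nu}|\Psi|^{O(1)}$. We also use three known facts.

**(F1)** Rational linear and convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980).

**(F2)** A $q$-polytope given by $m$ inequalities has at most $2m^{\lfloor q/2\rfloor}$ vertices (McMullen, 1970). They can be listed in time $m^{\lfloor q/2\rfloor}$ times a polynomial in the bit size, by pivoting on a simple perturbation of the polytope (Avis & Fukuda, 1992).

**(F3)** A circuit is *monotone* if it consists of binary AND and OR gates. Fix a number $t$ strictly between 0 and the number of inputs. Any circuit can be converted in polynomial time into a monotone one which agrees with it on inputs with exactly $t$ ones (Berkowitz, 1982). To do so, one moves the negations to the inputs and replaces "input $i$ is zero" by "at least $t$ other inputs are one".

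## 3. The limits of the connected-graph approach

**Theorem 4** (*Optimal active sets*). *Let $\alpha=\log_2(1+\sqrt2)=1.271\ldots$ Under SETH, for no $\varepsilon>0$ can the optimal active sets of (1) be listed in time $N_{\rm act}^{\alpha-\varepsilon}L^{O(1)}$. This holds even for $b=0$, $c=0$ and $F=0$, in which case $\Theta_f=\mathbb R^q$.*

**Theorem 5** (*Optimal partitions*). *Let $\beta=\log_3(1+\sqrt5)=1.068\ldots$ Under SETH, for no $\varepsilon>0$ can the optimal partitions of (1) be listed in time $N_{\rm par}^{\beta-\varepsilon}L^{O(1)}$, even if $\Theta_f=\mathbb R^q$.*

**Theorem 6** (*Critical regions*). *Consider listing the critical regions of problems with bounded $\Theta_f$.*

*(a) Unless P = NP, this is impossible in time $(N_{\rm reg}L)^{O(1)}$.*

*(b) Under SETH, it is impossible in time $f(q)\,m^{(1/2-\varepsilon)q}(N_{\rm reg}L)^{O(1)}$, for any $\varepsilon>0$ and any function $f$. Here the $O(1)$ is independent of $q$.*

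**Corollary 7** (*No neighbor rule*). *Under SETH there is no neighbor rule for optimal active sets or for optimal partitions. Unless P = NP there is none for critical regions.*

**Proof.** One node can be found in polynomial time, by (F1) or, for regions, as in the proof of Theorem 13. A graph search from it would list all $N$ nodes in time $NL^{O(1)}$. □

The proofs of the three theorems share one mechanism. We attach a concave inequality to a base problem, so that it affects the optimizer only where it is violated. We then choose a base problem with few nodes and many places at which a violation could occur.

### 3.1. Hiding a test in the multipliers

Let $\Gamma$ be a monotone circuit with $s$ gates, one of which is the output. It *accepts* a set $S$ of inputs if it outputs 1 on the indicator vector of $S$, and *rejects* $S$ otherwise. For a real vector $v\ge0$, let $h(v)$ be the output obtained by reading OR as a sum and AND as a minimum. Induction over the gates gives:

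**(H1)** $h$ is nondecreasing, concave, positively homogeneous and $2^s$-Lipschitz. In particular, $h(v+v')\ge h(v)+h(v')$.

**(H2)** If $\Gamma$ accepts $S$ and $v_i\ge1$ for all $i\in S$, then $h(v)\ge1$.

**(H3)** If $\Gamma$ rejects $S$ and $v_i\le\delta$ for all $i\notin S$, then $h(v)\le2^s\delta$.

Consider a base problem (1) and affine functions $v(\theta,x,\lambda)$ and $\tau(\theta,x)$. Assume that $v\ge0$ whenever $x=x(\theta)$ and $\lambda$ is a multiplier at $\theta$. We say that $\theta$ *passes the test* if $h(v)\ge\tau$ for $x=x(\theta)$ and some multiplier at $\theta$.

**Lemma 8** (*Hidden test*). *Suppose that $v$ does not depend on $\lambda$, or that $\Theta_f=\mathbb R^q$. In polynomial time one can construct a problem of the form (1), with variables $(x,u)$, additional rows called test rows, and the same $\Theta_f$, such that:*

*(a) if $\theta$ passes, the optimizer is $(x(\theta),0)$ and all test rows are tight;*

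*(b) if some $\theta\in\Theta_f$ fails, the active set of some critical region omits a test row.*

**Proof.** Introduce a variable $\xi_g\ge0$ for each gate $g$, and let $\xi_i$ stand for $v_i$ at an input $i$. If $g$ has predecessors $i,j$, impose $\xi_g\le\xi_i+\xi_j$ for OR, and $\xi_g\le\xi_i$, $\xi_g\le\xi_j$ for AND. Finally, impose $\xi_{\rm out}\ge\tau$. For $v\ge0$ this system is solvable exactly when $h(v)\ge\tau$. Write it as

$$\rho(\theta,x)+E\lambda+R\xi\ge0,\qquad \xi\ge0, \tag{2}$$

with $\rho$ affine. The new problem is

$$\begin{aligned}\min_{x,u}\quad&\tfrac12x^TQx+(H\theta+c)^Tx+\tfrac12\Lambda u^Tu+u^T\rho(\theta,x)\\ \text{s.t.}\quad&Ax+E^Tu\le b+F\theta,\qquad u\ge0,\qquad R^Tu\le0.\end{aligned} \tag{3}$$

The last two groups of constraints are the test rows. If $\rho_x$ is the coefficient matrix of $x$ in $\rho$, then $\Lambda=1+\operatorname{tr}(\rho_xQ^{-1}\rho_x^T)$ makes the Hessian positive definite. The set $\Theta_f$ is unchanged, since $u=0$ is admissible and either $E=0$ or $\Theta_f=\mathbb R^q$.

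At a point $(x,0)$ all test rows are tight. The optimality conditions of (3) there are exactly those of (1) for $(x,\lambda)$, together with (2). The vector $\xi$ is the multiplier of $R^Tu\le0$, and the slack $\rho+E\lambda+R\xi$ is the multiplier of $u\ge0$. Thus $u(\theta)=0$ if and only if $\theta$ passes, and (a) follows. If $\theta$ fails, some $u_i$ is positive on a neighborhood of $\theta$ in $\Theta_f$. This neighborhood meets the interior of a critical region, which gives (b). □

**Remark 9** (*Stopping argument*). Suppose that all parameters pass exactly when a circuit $\Psi$ is unsatisfiable, and that (3) then has at most $N_0$ nodes. Run a listing algorithm for the time it is allowed on $N_0$ nodes. By Lemma 8, $\Psi$ is unsatisfiable exactly when the algorithm finishes and every listed active set contains all test rows. No bound on the number of nodes is needed when $\Psi$ is satisfiable.

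### 3.2. A mirrored cone with many rays

We now encode the assignments of a circuit $\Psi$ with $\nu$ inputs as rays. The geometry is that of a dual cyclic polytope mirrored in all its facets, which also underlies neighborly cubical spheres (Babson, Billera, & Chan, 1997). The triangular deformation below is modeled on the deformed cubes of Joswig and Ziegler (2000) and Sanyal and Ziegler (2010).

For integers $k,r$ with $0\le2r<k$, put $d=2r+1$, $\kappa=k+1$ and $B=k^k$. Let $\mathcal C$ be the cone of nonnegative vectors $(\pi(1),\dots,\pi(k))$, where $\pi$ is a polynomial of degree at most $2r$. Call $p\in\mathcal C$ a *generator* if it comes from $\pi(t)=\pm\prod_{a\in Z}(t-a)$ for a set $Z\subset\{1,\dots,k\}$ of $2r$ elements.

The cone $\mathcal C$ is pointed and has dimension $d$, so each extreme ray has at least $2r$ zero entries. Hence the generators generate $\mathcal C$. Each is an integer vector with exactly $2r$ zeros and $1\le\|p\|_1\le B$. There are $\binom{k-r}{r}$ sets $Z$ consisting of $r$ disjoint pairs $\{a,a+1\}$. Each gives a generator, because $(t-a)(t-a-1)\ge0$ at integers. We call these generators *paired*.

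For $\sigma\in\{-1,1\}^k$ define a 0/1 matrix $V_\sigma$ in one of two ways:

$$V_\sigma p=\big([\sigma_j=1]\,p_j,\ [\sigma_j=-1]\,p_j\big)_{j\le k}, \tag{4a}$$

$$V_\sigma p=\Big(p_j,\ [\sigma_j=1]\sum_ip_i,\ [\sigma_j=-1]\sum_ip_i\Big)_{j\le k}. \tag{4b}$$

Theorem 4 uses (4a) and Theorem 5 uses (4b). A *pattern* is the support of $V_\sigma p$ for some $\sigma$ and some generator $p$, and it is paired if $p$ is. All patterns have the same size, namely $k-2r$ in (4a) and $2k-2r$ in (4b). The number $W$ of paired patterns is

$$W=\binom{k-r}{r}2^{k-2r}\ \text{ in (4a)},\qquad W=\binom{k-r}{r}2^{k}\ \text{ in (4b)}.$$

The sums $a_k=\sum_r\binom{k-r}{r}2^{k-2r}$ satisfy $a_k=2a_{k-1}+a_{k-2}$, and the sums $\sum_r\binom{k-r}{r}$ are Fibonacci numbers. For the best $r<k/2$, the number $W$ is therefore at least a positive constant times $(1+\sqrt2)^k/k$ in (4a), and $(1+\sqrt5)^k/k$ in (4b). Choose the least $k$ for which some $r$ gives $W\ge2^\nu$, and fix such an $r$. Then

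$$2^{\kappa}\le2^{\nu/\alpha}\,\mathrm{poly}(\nu)\ \text{ in (4a)},\qquad 3^{\kappa}\le2^{\nu/\beta}\,\mathrm{poly}(\nu)\ \text{ in (4b)}. \tag{5}$$

Number the paired patterns from $0$ to $W-1$, using the lexicographic rank of $Z$ followed by the signs that the pattern records. This number is computable in polynomial time, and its last $\nu$ binary digits form an assignment for $\Psi$. Every assignment occurs. By (F3) we can build a monotone circuit $\Gamma$, with $s=|\Psi|^{O(1)}$ gates, which rejects a pattern exactly when it is paired and its assignment satisfies $\Psi$. Thus $\Psi$ is satisfiable if and only if $\Gamma$ rejects some pattern.

Put $\delta=1/(32Bk2^s)$ and $M=4B/\delta$. For $w\in\mathbb R^\kappa$, let $\bar w=(w_1,\dots,w_k)$, and let $\pi_w$ be the polynomial of degree at most $2r$ with $\pi_w(j)=w_j$ for $j\le d$. Define a strictly lower triangular matrix $G$ by

$$(Gw)_j=0\quad(j\le d+1),\qquad (Gw)_{j+1}=M\big(w_j-\pi_w(j)\big)\quad(d<j\le k).$$

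Its entries have polynomial bit size. Let $q=d+1$, and let $\hat\theta\in\mathbb R^\kappa$ be $\theta\in\mathbb R^q$ padded with zeros. By forward substitution, the equation

$$z=G|z|+\hat\theta \tag{6}$$

has a unique solution $z^\circ(\theta)$, which vanishes only for $\theta=0$. Both proofs use the test

$$h(v)\ \ge\ \frac1{2B}\sum_{j=1}^{\kappa}w_j-w_\kappa . \tag{7}$$

**Lemma 10** (*Separation*).

*(a) Let $\Psi$ be unsatisfiable. If $w\ge0$, $w\ne0$, $\|Gw\|\le2\|w\|_1$ and $v\ge V_\sigma\bar w$ for some $\sigma$, then (7) holds strictly.*

*(b) For every generator $p$ and every $\sigma$ there is a $\theta$ such that $\sigma_jz^\circ_j(\theta)>0$ for $j\le k$ and $\big\||z^\circ(\theta)|-(p,0)\big\|\le2\delta$.*

*(c) Let $\Gamma$ reject the pattern $S$ of $V_\sigma p$. If $v,w\ge0$, $\|w-(p,0)\|\le3\delta$ and $v_i\le3\delta$ for all $i\notin S$, then (7) fails.*

**Proof.** (a) Put $e=2\|w\|_1/M$, so that $|w_j-\pi_w(j)|\le e$ for $j\le k$. The vector $y=(\pi_w(j)+e)_{j\le k}$ satisfies $w_j\le y_j\le w_j+2e$, and hence $y\in\mathcal C$. By (H2), every generator has $h(V_\sigma p)\ge1\ge\|p\|_1/B$. Writing $y$ as a nonnegative combination of generators and using (H1) gives $h(V_\sigma y)\ge\|y\|_1/B$. Since $\|V_\sigma\|\le k$,

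$$h(v)\ge h(V_\sigma y)-2ek2^s\ge\frac{\|w\|_1-w_\kappa}{B}-\frac{\|w\|_1}{32B^2}>\frac{\|w\|_1}{2B}-w_\kappa .$$

(b) Set $\sigma_\kappa=1$, $w_\kappa=\delta$, and $w_j=p_j+\delta$ for $j\le d$. For $j=k,k-1,\dots,d+1$ set

$$w_j=p_j+\delta+\sigma_{j+1}w_{j+1}/M .$$

Inductively $0<w_{j+1}\le2B$, so the last term has absolute value at most $\delta/2$. Thus $w>0$ and $\|w-(p,0)\|\le2\delta$. Moreover $\pi_w(j)=p_j+\delta$ for all $j\le k$, which gives $(Gw)_{j+1}=\sigma_{j+1}w_{j+1}$ for $d<j\le k$. The vector $(\sigma_jw_j)_j$ therefore solves (6) when $\theta$ consists of its first $q$ entries.

(c) We have $\|w\|_1\ge1-3\delta\ge1/2$. By (H3),

$$h(v)+w_\kappa\le3\delta(2^s+1)<\frac1{4B}\le\frac{\|w\|_1}{2B}.\qquad\square$$

### 3.3. Optimal active sets

**Proof of Theorem 4.** Use (4a). We realize (6), up to a small error, by a problem with only $\kappa$ constraints. For $0<\eta<1$ let

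$$T=(\mathrm{Id}+G)^{-1}(\mathrm{Id}-G),\qquad\Omega=\operatorname{diag}(\eta,\dots,\eta^\kappa),\qquad\Delta=\Omega^{-1}(T-\mathrm{Id})^T\Omega .$$

The matrix $T$ is unit lower triangular, and

$$Q=\Omega(T+\Delta)=\Omega T+(\Omega T)^T-\Omega$$

is symmetric. The nonzero entries of $\Delta$ are $T_{ji}\eta^{j-i}$ with $j>i$. The matrix $\Omega^{-1/2}Q\Omega^{-1/2}$ has unit diagonal and off-diagonal entries $T_{ji}\eta^{(j-i)/2}$. We can thus choose a rational $\eta$ of polynomial bit size for which $Q$ is positive definite and $\Delta'=(\mathrm{Id}+G)\Delta$ satisfies

$$\|(\mathrm{Id}-|G|)^{-1}\|\,\|\Delta'\|\le\delta/(4B). \tag{8}$$

In particular $\|\Delta'\|\le1$. The base problem is

$$\min_{x\ge0}\ \tfrac12x^TQx-x^T\Omega(\mathrm{Id}+G)^{-1}\hat\theta .$$

Its gradient is $\Omega\mu$, where $\mu=(T+\Delta)x-(\mathrm{Id}+G)^{-1}\hat\theta$ is linear in $(\theta,x)$. At the optimizer, $x$ and $\mu$ are nonnegative and complementary. With $z=x-\mu$ and $w=x+\mu$, this means $x=z_+$, $\mu=z_-$ and $w=|z|$. Multiplying the definition of $\mu$ by $\mathrm{Id}+G$ gives

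$$z=G|z|+\hat\theta-\Delta'z_+ . \tag{9}$$

Apply Lemma 8 to the test (7) with $v=(x_j,\mu_j)_{j\le k}$. Here $E=0$ and $\rho$ is linear, so the resulting problem has $b=0$, $c=0$ and $F=0$. Its bit size is polynomial in $|\Psi|$.

Suppose that $\Psi$ is unsatisfiable. The nonzero rows of $G$ are rows in which $\hat\theta$ vanishes, so (9) gives $\|Gw\|\le2\|w\|$. Also $v=V_\sigma\bar w$ for any $\sigma$ compatible with the signs of $z$. By Lemma 10(a), every $\theta$ with $w\ne0$ passes. If $w=0$, both sides of (7) vanish and $\theta$ passes as well. All test rows are then tight everywhere, so $N_{\rm act}\le2^\kappa$.

Suppose that $\Psi$ is satisfiable. Take a rejected pattern $S$, given by $p$ and $\sigma$, and take $\theta$ from Lemma 10(b). Subtracting (6) from (9) yields

$$|z-z^\circ|\le|G|\,|z-z^\circ|+|\Delta'z_+| .$$

Since $|G|$ is nilpotent, $(\mathrm{Id}-|G|)^{-1}$ is nonnegative, and (8) gives $\|z-z^\circ\|\le\delta\|z\|/(4B)$. From $\|z^\circ\|\le2B$ we obtain first $\|z\|\le4B$ and then $\|z-z^\circ\|\le\delta$. Consequently $\|w-(p,0)\|\le3\delta$, and $v_i\le3\delta$ outside $S$. By Lemma 10(c), $\theta$ fails.

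Remark 9 now applies with $N_0=2^\kappa$. By (5), an algorithm with time $N_{\rm act}^{\alpha-\varepsilon}L^{O(1)}$, where we may assume $\varepsilon<1$, would decide satisfiability in time $2^{(1-\varepsilon/\alpha)\nu}|\Psi|^{O(1)}$. This contradicts SETH. □

### 3.4. Optimal partitions

The sign vectors of $z$ in the preceding proof give different optimal partitions of the base problem, so $N_{\rm par}$ counts them. To obtain a bound in $N_{\rm par}$, we let the multipliers jump across the boundaries between regions. A violation can then be confined to one corner of one region.

**Proof of Theorem 5.** Use (4b). With $\Omega$ as above, choose $\eta$ of polynomial bit size such that $\|\Omega^{-1}G^T\Omega\|\le1/8$. Put $\omega=\Omega\mathbf 1$ and $\gamma=\eta^{2\kappa}/8$, where $\mathbf 1$ is the all-ones vector. The base problem is

$$\min_w\ \tfrac12(\omega^Tw)^2+\tfrac12\gamma\,w^Tw\quad\text{s.t.}\quad\pm(Gw+\hat\theta)\le w,$$

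with multipliers $\lambda^\pm$. The point $w=|z^\circ(\theta)|$ is feasible, so $\Theta_f=\mathbb R^q$.

We show that this point is optimal. Put $t=\omega^Tw$ and $U=\operatorname{diag}(\operatorname{sign}z^\circ)$, with $\operatorname{sign}0=0$. Let $a$ solve

$$a=t\mathbf 1+\gamma\Omega^{-1}w+\Omega^{-1}G^T\Omega Ua .$$

As $w_j\le t\eta^{-j}$, we have $\|\gamma\Omega^{-1}w\|\le t/8$. Hence

$$\|a-t\mathbf 1\|\le t/8+(t+\|a-t\mathbf 1\|)/8,$$

and so $a_j\ge t/2$ for all $j$. The vectors $\lambda^\pm=\tfrac12\Omega(\mathrm{Id}\pm U)a$ are nonnegative, vanish on the rows that are not tight, and satisfy the stationarity condition

$$t\omega+\gamma w+G^T(\lambda^+-\lambda^-)-(\lambda^++\lambda^-)=0 .$$

This proves optimality. On every tight row, this particular multiplier is at least $\eta^\kappa t/4\ge\gamma\|w\|_1$.

Apply Lemma 8 to the test (7) with $v=(w_j,\lambda_j^+/\gamma,\lambda_j^-/\gamma)_{j\le k}$.

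If $\Psi$ is satisfiable, take a rejected pattern, given by $p$ and $\sigma$, and take $\theta$ from Lemma 10(b). For each $j\le k$ the row with sign $-\sigma_j$ is not tight, so every multiplier vanishes on it. Lemma 10(c) then applies to every multiplier, and $\theta$ fails.

Now let $\Psi$ be unsatisfiable. The parameter $\theta=0$ passes with $\lambda^\pm=0$. For $\theta\ne0$, equation (6) gives $\|Gw\|\le\|w\|$. The particular multiplier above gives $v\ge V_\sigma\bar w$ for any $\sigma$ compatible with the signs of $z^\circ$. By Lemma 10(a), inequality (7) holds strictly.

We claim that in this case $\operatorname{sign}z^\circ(\theta)$ determines the optimal partition of (3). The zero sign vector occurs only at $\theta=0$, so let $\theta\ne0$. The sign vector determines the active set. It also determines the support $S$ of $v$ for the particular multiplier, and $S$ contains the support of $v$ for every other multiplier.

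Call an input or gate *live* if its Boolean value on $S$ is 1. In every solution of (2), the gates which are not live have $\xi_g=0$, and a gate inequality with no live term on its right-hand side has zero slack. Conversely, take the particular multiplier and evaluate the gates in order, multiplying each sum or minimum by a factor slightly below 1. All live gates are then positive and all remaining gate inequalities are strict. The output inequality is strict as well, because (7) is. This multiplier of (3) is positive on every row on which any multiplier can be positive, and its support depends only on the sign vector. The claim follows.

Hence $N_{\rm par}\le3^\kappa$ for unsatisfiable $\Psi$. By Remark 9 and (5), time $N_{\rm par}^{\beta-\varepsilon}L^{O(1)}$ with $\varepsilon<1$ would decide satisfiability in time $2^{(1-\varepsilon/\beta)\nu}|\Psi|^{O(1)}$. □

### 3.5. Critical regions

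**Proof of Theorem 6.** After adding unused inputs, write $\nu=r\ell$ with $\ell\ge2$. Let $\Pi$ be the polygon with vertices $(a,a^2)$ for $a=0,\dots,2^\ell-1$. The base problem minimizes $x^2/2$ subject to $\theta\in\Pi^r$, so $q=2r$. Let $v(\theta)$ list the slacks of these constraints, written with integer coefficients.

The binary digits of the labels $a$ identify the vertices of $\Pi^r$ with the assignments of $\Psi$. Among the vertices of $\Pi$, a given vertex is recognized by the positivity of all slacks other than its own two. By sharing prefixes and suffixes, all these conjunctions take $O(2^\ell)$ gates. Each binary digit, and its negation, is a disjunction of them. Moving the negations of $\neg\Psi$ to the inputs then gives a monotone circuit with $O(r\ell2^\ell+|\Psi|)$ gates. It accepts the support of $v$ at a vertex exactly when the corresponding assignment does not satisfy $\Psi$.

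Apply Lemma 8 to the test $h(v)\ge1$. If $\Psi$ is unsatisfiable, all vertices pass by (H2), all parameters pass by concavity, and $N_{\rm reg}=1$. Otherwise some vertex fails by (H3). Thus Remark 9 applies with $N_0=1$. The problem has $m\le2^\ell|\Psi|^{O(1)}$ and $L=m^{O(1)}$, with absolute constants.

For (a), take $\ell=2$. For (b), assume $\varepsilon<1/2$ and fix $r$. Satisfiability would be decided in time $2^{(1-2\varepsilon+c_0/r)\nu}$ times a polynomial in $|\Psi|$, where $c_0$ is independent of $r$. For $r>c_0/\varepsilon$ this contradicts SETH. □

## 4. A connected graph for degenerate problems

The violations above occur at corners. We now show that probing the corners of one explicit polytope per region is enough to restore connectedness. In this section $\Theta_f$ is bounded.

### 4.1. The graph

Let $CR_I$ be a critical region. The equations $A_Ix=b_I+F_I\theta$ are consistent on an open set of parameters, and hence for all $\theta$. Let $x_I(\theta)$ be the affine minimizer of the cost subject to them, and put

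$$P_I=\{\theta: Ax_I(\theta)\le b+F\theta\},$$

$$D_I=\{\theta: Qx_I(\theta)+H\theta+c+A_I^T\lambda=0\text{ for some }\lambda\ge0\}.$$

The rows outside $I$ are all strict exactly on $\operatorname{int}P_I$. The optimality conditions therefore give

$$C_I=\operatorname{int}P_I\cap D_I,\qquad CR_I=P_I\cap D_I .$$

The set $P_I\subseteq\Theta_f$ is a polytope with at most $m$ facets. The polyhedron $D_I$ is a projection, whose facets we do not compute.

To *probe* from a point $a$ in a direction $y$ means to select any critical region containing $a+ty$ for all small $t>0$. Fix $o\in\operatorname{int}CR_I$, and draw arcs from $I$ to the results of the following probes.

- **Facet arcs.** For each facet $\Phi$ of $CR_I$ which lies in the boundary of $P_I$ but not in that of $\Theta_f$, probe from one point $a\in\operatorname{relint}\Phi$ along the outer normal.
- **Vertex arcs.** For each vertex $v$ of $P_I$ outside $D_I$, let $a$ be the last point of the segment $[o,v]$ in $D_I$, and probe from $a$ in the direction $v-o$.

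**Theorem 11** (*Connected graph*). *For every problem (1) with bounded $\Theta_f$, and for all choices made above, this directed graph is strongly connected.*

**Proof.** Consider the finitely many hyperplanes spanned by facets of the sets $CR_I$ and $P_I$. Let $\Sigma$ be the union of the intersections of two distinct such hyperplanes. A point of $\operatorname{int}\Theta_f\setminus\Sigma$ lies in one region, or in two regions which locally occupy the two sides of a hyperplane. Call the point *good* if the regions containing it belong to one strong component.

Removing $\Sigma$ does not disconnect a connected open set, and the strong component is locally constant on the good points. Therefore:

(∗) *If $O\subseteq\operatorname{int}\Theta_f$ is open and connected, and all points of $O\setminus\Sigma$ are good, then all regions meeting $O$ lie in one strong component.*

It suffices to show that every point of $\operatorname{int}\Theta_f\setminus\Sigma$ is good. Otherwise, choose a point $\theta$ which is not good and for which $K=I(\theta)$ has the fewest elements. It lies on a hyperplane $Y$ between two regions $CR_I$ and $CR_{I'}$. We show that $I'$ is reachable from $I$. By symmetry the converse holds too, which is a contradiction. We use twice that, by continuity of the slacks, $I(\cdot)\subseteq K$ near any compact subset of $C_K$.

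*Case 1: $K\ne I$.* Then $\theta$ lies on the boundary of $P_I$, so $Y$ spans a facet of $P_I$. The set $\Phi=CR_I\cap Y$ is a facet of $CR_I$ with $\theta\in\operatorname{relint}\Phi\subseteq\operatorname{int}\Theta_f$. It carries a facet arc, with some base point $a$. The slacks are affine and nonnegative on $\Phi$, so $\operatorname{relint}\Phi\subseteq C_K$.

Let $O$ be the part, strictly beyond $Y$, of a small convex open neighborhood of $[\theta,a]$. Both $CR_{I'}$ and the head of the arc meet $O$. If $O$ misses $C_K$, all active sets in $O$ are proper subsets of $K$. By minimality and (∗), the head of the arc and $I'$ then lie in one strong component.

If instead $O$ contains a point of $C_K$, the convex set $C_K$ contains the convex hull of this point and $\operatorname{relint}\Phi$. That hull includes the outer halves of small balls around $\theta$ and $a$. Both $I'$ and the head of the arc then equal $K$.

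*Case 2: $K=I$.* Now $\theta\in\operatorname{int}P_I$, and $Y$ supports $D_I$ at $\theta$. Some vertex $v$ of $P_I$ lies strictly beyond $Y$. It carries a vertex arc, with some base point $a$. Let

$$g(z)=\inf\{t>0: o+(z-o)/t\in D_I\},\qquad\varphi(z,t)=o+t(z-o)/g(z).$$

The gauge $g$ is continuous, with $g(\theta)=1$, $g(v)>1$ and $g\ge1$ on $[\theta,v]$. The path $\varphi([\theta,v],1)$ joins $\theta$ to $a$ within $\operatorname{int}P_I\cap D_I=C_I$.

Let $X$ be the open $\epsilon$-neighborhood of $[\theta,v]$, and put $O=\varphi(X\times(1,1+\epsilon))$. For small $\epsilon$ the set $O$ is open and connected, lies close to this path, and misses $D_I$. All its active sets are therefore proper subsets of $K$. For $t$ slightly above 1, it contains $\varphi(\theta,t)\in CR_{I'}$ and also $\varphi(v,t)$, which lies in the head of the arc. Again (∗) applies. □

**Remark 12.** The arcs also supply inequality descriptions of the regions. By Case 1, a facet of $CR_K$ outside the boundary of $P_K$ spans the hyperplane of a facet arc into $K$ with $I(a)=K$. Conversely, the hyperplane of every such arc supports $CR_K$, since the two regions share a $(q-1)$-dimensional subset of it. All regions together thus need at most $2mN_{\rm reg}$ inequalities.

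### 4.2. The solution algorithm

**Theorem 13** (*Running time*). *If $\Theta_f$ is bounded, the critical regions of (1) and their affine laws can be listed in time $N_{\rm reg}\,m^{\lfloor q/2\rfloor}L^{O(1)}$, with an absolute constant in the last exponent.*

**Proof.** We first implement a probe for $a$ and $y$ of polynomial bit size. For each linearly independent set of rows of $A$, solve the corresponding equality-constrained problem. Its slacks and multipliers are affine functions of $\theta$ of polynomial bit size. Let $\mathcal F$ be the family of all these functions that are not identically zero. This family is used only in the analysis.

Along the curve

$$\theta(t)=a+ty+(t^2,t^3,\dots,t^{q+1}),$$

every member of $\mathcal F$ is a nonzero polynomial in $t$. From the bound on the bit sizes we obtain $t_0=2^{-L^{O(1)}}$ such that, on $(0,t_0]$, each of these polynomials has the sign of its lowest nonzero coefficient. This part of the curve lies in an open polyhedron on which all signs are constant, and whose closure contains $a+ty$ for small $t>0$.

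At a feasible parameter, some multiplier has linearly independent support. Hence the open polyhedron is either entirely infeasible, or feasible with a constant optimal active set. If $a\in\operatorname{int}\Theta_f$, the latter holds. Solving (1) at $\theta(t_0)$ by (F1) therefore performs the probe. A probe from an interior point of $\Theta_f$ gives the first node.

Given a node $I$, linear algebra yields $x_I$ and $P_I$. Linear programming in the variables $(\theta,\lambda)$ yields $o$, as well as the dimension and a relative interior point of the face of $CR_I$ on which a given row is tight. It also decides whether that point lies in $\operatorname{int}\Theta_f$. This gives the facet arcs, of which there are at most $m$. The vertices of $P_I$ are listed by (F2), and each vertex arc needs one linear program and one probe.

All these data are computed from $I$ and the input alone, so bit sizes do not accumulate. By Theorem 11, a graph search which stores the visited sets in a binary trie finds every region within the stated time. □

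By Theorem 6(b), the coefficient $1/2$ in the exponent cannot be reduced under SETH, even at the price of a higher power of $N_{\rm reg}$.

## 5. Discussion: the exponent $\alpha$

A test of the kind used for Theorem 4 is concave and homogeneous on each region of the base problem. It therefore holds everywhere once it holds on the extreme rays of those regions. The next result shows that a base problem of this form in general position offers at most $N_{\rm reg}^\alpha$ such rays.

**Proposition 14** (*Number of rays*). *Let the constraints in (1) be $x\ge0$, let $c=0$, and let $H$ have full column rank $q\ge2$. Suppose that at each $\theta\ne0$ at most $q-1$ indices satisfy $x_j=\lambda_j=0$. Then the critical regions have at most $N_{\rm reg}^{\alpha}$ distinct extreme rays in total.*

**Proof.** For each index set $I$, the parameters at which $x$ vanishes on $I$ and $\lambda$ vanishes outside $I$ form a pointed cone. By assumption, this cone is either $\{0\}$ or a critical region which is a cone over a simple polytope of dimension $e=q-1$. A nonzero face of codimension $j$ belongs to exactly $2^j$ regions. Their active sets form a $j$-dimensional subcube of $\{0,1\}^m$, which determines the face.

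Put $t=\sqrt2-1$ and $\tau=t/2$, so that $\tau(1+\tau)=1/4$ and $2+t=2^\alpha$. On a simple $e$-polytope choose a generic linear function, and group the faces by their lowest vertex, as in McMullen's (1970) argument. A vertex with $i$ ascending edges contributes $(1+\tau)^i\tau^{e-i}$ to the sum of $\tau^{\rm codim}$ over the nonempty faces. Grouping by the highest vertex instead gives $\tau^i(1+\tau)^{e-i}$. The mean of these two numbers is at least $2^{-e}$. Summing over all regions, and using that each ray lies in $2^e$ of them, we find that the number of rays is at most $f(\mathcal A)$. Here $\mathcal A$ is the family of active sets of the regions, and $f(\mathcal A)$ is the sum of $t^{\dim}$ over the subcubes contained in $\mathcal A$.

We show $f(\mathcal A)\le|\mathcal A|^\alpha$ for every $\mathcal A\subseteq\{0,1\}^m$ by induction on $m$, as in the edge count of Hart (1976). The case $m=0$ is clear. Split $\mathcal A$ by its last coordinate into parts of sizes $n_0\ge n_1$. A subcube meeting both parts has a facet in the smaller one, so

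$$f(\mathcal A)\le n_0^\alpha+(1+t)n_1^\alpha=n_0^\alpha+(2n_1)^\alpha-n_1^\alpha\le(n_0+n_1)^\alpha .$$

The last step uses the convexity of $y\mapsto y^\alpha$. □

## 6. Concluding remarks

Under SETH, no solver spends polynomial time per optimal active set, or per optimal partition, on all strictly convex mp-QP problems. The obstacle is to establish that nothing has been missed: linearly dependent active constraints can conceal a new region in any one of many corners. For bounded problems with a fixed number of parameters, the corners can be probed at polynomial cost per region, and the connected-graph approach then handles arbitrary degeneracy.

The lower bounds are conditional worst-case statements. They say nothing against the linear-time guarantee in general position, and they do not address a fixed plant with a growing horizon. Proposition 14 limits one method of proving lower bounds. We have not shown that time $N_{\rm act}^{\alpha}L^{O(1)}$ is attainable for all problems, nor that $\beta$ is optimal.

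## ReferencesAhmadi-Moshkenani, P., Johansen, T. A., & Olaru, S. (2018). Combinatorial approach toward multiparametric quadratic programming based on characterizing adjacent critical regions. *IEEE Transactions on Automatic Control*, 63, 3221–3231.

Arnström, D., & Axehill, D. (2024). A high-performant multi-parametric quadratic programming solver. arXiv:2404.05511.

Avis, D., & Fukuda, K. (1992). A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. *Discrete & Computational Geometry*, 8, 295–313.

Babson, E. K., Billera, L. J., & Chan, C. S. (1997). Neighborly cubical spheres and a cubical lower bound conjecture. *Israel Journal of Mathematics*, 102, 297–315.

Bemporad, A., Morari, M., Dua, V., & Pistikopoulos, E. N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38, 3–20.

Berkelaar, A. B., Roos, K., & Terlaky, T. (1997). The optimal set and optimal partition approach to linear and quadratic programming. In *Advances in sensitivity analysis and parametric programming*. Kluwer.

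Berkowitz, S. J. (1982). *On some relationships between monotone and non-monotone circuit complexity*. Technical report, University of Toronto.

Capelli, F., & Strozecki, Y. (2019). Incremental delay enumeration: Space and time. *Discrete Applied Mathematics*, 268, 179–190.

Columbano, S., Fukuda, K., & Jones, C. N. (2008). An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices. arXiv:0807.2318.

Freund, R. M., & Orlin, J. B. (1985). On the complexity of four polyhedral set containment problems. *Mathematical Programming*, 33, 139–145.

Gal, T., & Nedoma, J. (1972). Multiparametric linear programming. *Management Science*, 18, 406–422.

Gärtner, B., Jaggi, M., & Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 168–195.

Gupta, A., Bhartiya, S., & Nataraj, P. S. V. (2011). A novel approach to multiparametric quadratic programming. *Automatica*, 47, 2112–2117.

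Hart, S. (1976). A note on the edges of the n-cube. *Discrete Mathematics*, 14, 157–163.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 367–375.

Joswig, M., & Ziegler, G. M. (2000). Neighborly cubical polytopes. *Discrete & Computational Geometry*, 24, 325–344.

Khachiyan, L., Boros, E., Borys, K., Elbassioni, K., & Gurvich, V. (2008). Generating all vertices of a polyhedron is hard. *Discrete & Computational Geometry*, 39, 174–190.

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 223–228.

Li, X., Liu, K., & You, K. (2026). APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 179–184.

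Oberdieck, R., Diangelakis, N. A., & Pistikopoulos, E. N. (2017). Explicit model predictive control: A connected-graph approach. *Automatica*, 76, 103–112.

Patrinos, P., & Sarimveis, H. (2010). A new algorithm for solving convex parametric quadratic programs based on graphical derivatives of solution mappings. *Automatica*, 46, 1405–1418.

Sanyal, R., & Ziegler, G. M. (2010). Construction and analysis of projected deformed products. *Discrete & Computational Geometry*, 43, 412–435.

Spjøtvold, J., Kerrigan, E. C., Jones, C. N., Tøndel, P., & Johansen, T. A. (2006). On the facet-to-facet property of solutions to convex parametric quadratic programs. *Automatica*, 42, 2209–2214.

Tiwary, H. R. (2008). On computing the shadows and slices of polytopes. arXiv:0804.4150.

Tøndel, P., Johansen, T. A., & Bemporad, A. (2003). An algorithm for multi-parametric quadratic programming and explicit MPC solutions. *Automatica*, 39, 489–497.
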